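# The Exact Throughput–Delay Region of Network Coding in Long Bidirectional Wireless Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput of network coding on a wireless chain with two opposite flows is well understood, but the least delay at which a given throughput can be delivered is not. In this paper, we determine it for long chains. We consider $k$ nodes, Poisson flows with rates strictly inside the capacity region, fixed-size frames and error-free links. Access is governed either by carrier sensing over $r\ge2$ hops or by the half-duplex collision channel. We characterize the jointly achievable mean delays and number of transmissions per slot, up to an additive $O(\sqrt k)$, over all zero-error network codes and all schedules that do not depend on the payloads. Opportunistic XOR coding over a fixed TDMA schedule attains the whole region. With two-hop sensing or on the collision channel, and rate $\gamma$ in each direction, the optimal delay per hop tends to $1/(1-\gamma)$ for $\gamma\le1/4$ and to $(6\gamma-1)/(6\gamma^2)$ for $1/4\le\gamma<1/3$. We also find the region of traditional forwarding under carrier sensing. With two-hop sensing, equal rates and a tight delay budget, coding triples the throughput of a long chain, although it only doubles it when delay is unconstrained.

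## 1 Introduction

Airtime is shared by all relays along a multi-hop wireless route. Network coding [2] saves airtime by letting a relay serve two opposite flows with one XORed frame, which can double the throughput of a chain [3], [4]. This requires both packets to be at the same relay at the same moment, and interference restricts how they can get there. Therefore, the benefit of coding has to be measured jointly in throughput and delay.

Kafaie, Ahmed, Chen and Dobre [1] study this trade-off for opportunistic coding under the IEEE 802.11 Distributed Coordination Function (DCF). They model a bidirectional chain as a queuing network, and describe a numerical search for its delay-constrained capacity. They also observe that the coding gain fades as the chain grows. Their model approximates one protocol, so it leaves open which delays are forced by interference and which could be removed by a better schedule or code. We answer this question for long chains with error-free links.

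We make three contributions.

1. We give the region of achievable delays and transmission counts in closed form, up to $O(\sqrt k)$, for every pair of rates strictly inside the capacity region. With coding, we do so under carrier sensing and on the collision channel. Without coding, we do so under carrier sensing.
2. We prove lower bounds by counting the pairs of opposite packets that meet. The bounds hold for nonlinear codes and for schedulers that know all future arrival times.
3. We construct matching schedules, in which no relay gives up a transmission opportunity to wait for a coding partner.

Section 2 reviews earlier work, and Section 3 describes the model. Section 4 states and proves the main theorem, using lemmas proved in the appendices. Section 5 evaluates the resulting trade-offs, and Section 6 concludes.

## 2 Background and Related Work

Exact results on coded chains mostly concern throughput. Wu, Chou and Kung [3] show how XOR coding supports information exchange along a line. Yazdi, Savari and Kramer [5] obtain capacity regions of line networks with node and edge constraints. Shum and Sung [6] do so for tandem collision networks with unsynchronized nodes.

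Optimal delay–energy trade-offs are known for a single relay, through the work of Zeng and Chen [7] and Hsu et al. [8]. The latter examine longer lines by simulation. Hsu [9] designs online algorithms for coded lines, and names the joint design of medium access and coding as future work.

Regarding multi-hop delay, El Gamal et al. [10] determine the order of the throughput–delay trade-off in random networks. The delay of one flow over a line of erasure links is studied in [11], [12]. The closest work on scheduling is by Jones and Modiano [13], who prove that an ordered round-robin schedule is deadline-optimal for a solitary flow under interference. That order is slow for a flow in the opposite direction. Our schedules interleave the two orders. Table 1 compares these studies.

**Table 1. Analytical results related to this work.**

| Research | Hops | Opposite flows coded | Delay result |
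|---|---|---|---|
| [1] | many | yes | approximate, for DCF |
| [3], [5], [6] | many | yes | no optimal trade-off |
| [7], [8] | 2 | yes | optimal |
| [13] | many | no | optimal for one flow |
| This paper | many | yes | optimal up to $O(\sqrt k)$ |

Several of our tools are borrowed. Relating the number of meets to transit times is classical for single-track railways [14]. Lemma 1 is a cut-set argument, and the walks in Section 4.5 are the usual min-plus description of tandem queues [15]. Pairing a bilinear lower bound with a layered construction is suggested by determinants and laminates in the calculus of variations [16]. To our knowledge, the regions obtained here are new.

## 3 System Overview

Table 2 lists the main symbols.

**Table 2. Main symbols.**

| Symbol | Description |
|---|---|
| $k$, $r$ | number of nodes, sensing range in hops |
| $\gamma_j$ | packet generation rate of flow $j$ |
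| $S$, $C$ | $\gamma_1+\gamma_2$ and $1/(r+1)$ |
| $W_j$, $d_j$ | mean delay of flow $j$, end-to-end and per hop |
| $F$, $e$ | frames per slot, in total and per node |
| $X$ | $\gamma_1\gamma_2(d_1+d_2)$ |

### 3.1 Network Model and Assumptions

Nodes $N_1,\dots,N_k$ form a chain, and only adjacent nodes can receive each other. Flow 1 goes from $N_1$ to $N_k$, and flow 2 goes the opposite way. Time is divided into slots $t=0,1,\dots$, each lasting one frame. The number $A_j(t)$ of packets of flow $j$ generated in $(0,t]$ is a Poisson process of rate $\gamma_j>0$, and the two processes are independent. A packet generated in $(t-1,t]$ *enters* in slot $t$. Buffers are unlimited.

Payloads are independent uniform bit strings of a common length. A frame is a string of the same length. In the *coding scheme*, it may be any function of what its sender holds at the start of the slot. In the *non-coding scheme*, it is a copy of one packet.

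The schedule and the encoding functions may be random, and may depend on all past and future generation times. They may not depend on the payloads. Headers and acknowledgements are free and carry no payload information. A packet is delivered once its destination can decode it without error.

### 3.2 Data Link Layer Description

We consider two access models.

* **Carrier sensing** with integer range $r\ge2$. Nodes transmitting in the same slot must be more than $r$ hops apart. Each frame is received by both neighbors. The setting of [1] has $r=2$.
* **Collision channel.** Any set of nodes may transmit. A node receives a frame exactly when it is silent and just one of its neighbors transmits. For this model we set $r=2$.

Every schedule that respects two-hop sensing also works on the collision channel. We consider the non-coding scheme only under carrier sensing.

In one slot, $r+1$ consecutive nodes can pass at most one frame in each direction, and at most one frame in total under carrier sensing. Hence we assume $\gamma_1,\gamma_2<C$ in the coding scheme and $S<C$ in the non-coding scheme. These are the interiors of the two capacity regions.

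### 3.3 Delay and Number of Transmissions

Let $B_j(t)$ be the number of packets of flow $j$ that have entered but are undelivered at time $t$. In accordance with Little's law, the mean end-to-end delay is

$$W_j=\limsup_{T\to\infty}\frac1{\gamma_jT}\sum_{t<T}\mathbb E\,B_j(t).$$

It includes waiting at the source. Similarly, $F$ is the upper limit of the expected number of frames sent before $T$, divided by $T$.

We use Kingman's bound [17]: if a random walk starts at zero and has i.i.d. steps with mean $-\varepsilon<0$ and variance $v$, then its supremum has mean at most $v/(2\varepsilon)$.

## 4 Problem Formulation

We first define the regions of the two schemes. In both, $X=\gamma_1\gamma_2(d_1+d_2)$ will turn out to be the number of meetings of opposite packets per node and slot.

### 4.1 Non-coding Scheme

Put $m=r+1$. The region $\mathcal R^{n}$ consists of the triples $(d_1,d_2,e)$ with $e\ge S$ and

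$$d_1\ge1,\qquad d_2\ge1,\tag{1}$$

$$\gamma_1(d_1-1)+\gamma_2(d_2-1)\ge mX.\tag{2}$$

Inequality (2) says that each meeting costs $m$ slots of waiting.

### 4.2 Coding Scheme

Put $m=r-1$. The region $\mathcal R^{c}$ consists of the triples that satisfy (1), (2) and

$$S-X\le C,\tag{3}$$

$$e\ge\max\{\gamma_1,\ \gamma_2,\ S-X\}.\tag{4}$$

Each meeting saves at most one frame, so (3) asks for enough meetings to fit the traffic into the available airtime.

**Theorem 1.** *Consider either the coding scheme in one of the two access models, with $\gamma_1,\gamma_2<C$ and $\mathcal R=\mathcal R^c$, or the non-coding scheme under carrier sensing, with $S<C$ and $\mathcal R=\mathcal R^n$. There are constants $K$ and $k_0$, depending only on $r,\gamma_1,\gamma_2$, such that the following hold for $k\ge k_0$.*

*(i) Every schedule and code with finite $W_1$ and $W_2$ satisfies*

$$\frac1k(W_1,W_2,F)+\frac K{\sqrt k}(1,1,1)\in\mathcal R.$$

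*(ii) For every $(d_1,d_2,e)\in\mathcal R$, there is a fixed TDMA schedule with*

$$W_j\le d_jk+K\sqrt k\quad(j=1,2),\qquad F\le ek+K\sqrt k.$$

*It uses opportunistic XOR coding in the coding scheme, and FIFO forwarding of each flow in the non-coding scheme.*

Since $m\gamma_j<1$, each region is defined by lower bounds on linear forms in $(d_1,d_2,e)$ with non-negative coefficients. Below, constants in error terms depend only on $r,\gamma_1,\gamma_2$ unless stated otherwise.

### 4.3 Optimality of Opportunistic Coding

Under *opportunistic coding*, a scheduled node takes the oldest waiting packet of each flow whose next hop can receive in that slot. It sends their XOR if there are two, sends the native packet if there is one, and is silent otherwise. Each next hop can cancel the coding partner, because it sent that packet earlier. In the non-coding scheme, each scheduled frame is assigned to a flow, and *FIFO forwarding* sends the oldest waiting packet of that flow.

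Let $s_i(t)=1$ if the schedule lets $N_{i+1}$ receive a frame from $N_i$ in slot $t$, and let $s_i(t)=0$ otherwise. Without coding, we count only frames assigned to flow 1. Under these rules, the number $D_i(t)$ of packets of flow 1 that have left $N_i$ before time $t$ satisfies

$$D_i(t+1)=\min\{D_i(t)+s_i(t),\ D_{i-1}(t)\},\qquad D_i(0)=0,\quad D_0=A_1.\tag{5}$$

**Lemma 1.** *On a given schedule, no code delivers more packets of either flow by any time than opportunistic coding does. Without coding, the same holds for FIFO forwarding.*

*Proof.* Fix the generation times, schedule and encoding functions, and condition on all payloads of flow 2. Let $Z_i(t)$ be the list of frames counted by $s_i$ before time $t$. Let $Z_0(t)$ be the payloads of flow 1 that have entered by $t$.

Everything held by $N_i,\dots,N_k$ at time $t$ is a function of $Z_{i-1}(t)$, and hence so is $Z_i(t+1)$. Measuring entropy in packets gives

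$$H(Z_i(t+1))\le\min\{H(Z_i(t))+s_i(t),\ H(Z_{i-1}(t))\}.$$

By induction, $H(Z_i(t))\le D_i(t)$. Decoding $n$ packets at $N_k$ requires $H(Z_{k-1}(t))\ge n$. Flow 2 is symmetric. ∎

### 4.4 Lower Bounds

By Lemma 1, we may assume that in each slot a packet either waits or moves one hop forward. Its *position* is the index of the node at which it is queued at the start of the slot, or of its destination once it is delivered.

A *pair* consists of one packet of each flow. If the packet of flow 1 is at $x$ and the other is at $y$, the *gap* of the pair is $\delta=x-y$. The gap never decreases. A pair *meets* if both packets are in the network in some common slot, and it is *coded* if they share a frame. Sharing a frame takes $\delta$ from $0$ to $2$, so it happens at most once per pair. Every case of Theorem 1 has the following two properties.

* **(P1)** Two packets of the same flow at distance at most $r$ do not move in the same slot.
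* **(P2)** The packets of a pair with $-r\le\delta\le m-r$ do not move in the same slot.

For a fixed realization, call a sequence of horizons $T\to\infty$ *regular* if $B_1(T)+B_2(T)=o(\sqrt T)$ and the following time averages over $[0,T)$ have finite limits: the number of frames sent, and the number of packets of each flow at each node. Let $\phi$ be the limit for the frames, and let $\gamma_jw_j$ be the limit for $B_j$. Put

$$\Delta=\sqrt k+\frac{w_1+w_2}{\sqrt k}.$$

Almost surely, the next three lemmas hold along every regular sequence, for large $T$. Their proofs are in Appendices A, B and C.

**Lemma 2.** *Mark an initial part of each packet's stay in $[0,T)$, by any rule. Suppose that the total marked time of flow $j$ is $(\gamma_jv_j+o(1))T$. Then the number of pairs in which one packet enters during the marked part of the other is $(\gamma_1\gamma_2(v_1+v_2)+O(\Delta))T$.*

**Lemma 3.** $\gamma_1(w_1-k)+\gamma_2(w_2-k)\ge m\gamma_1\gamma_2(w_1+w_2)-O(\Delta)$.

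**Lemma 4.** *Suppose that $M$ moves occur and $Y$ pairs meet before $T$. Then at least $M-Y$ frames are sent, and $M-Y\le CkT+O(T+k)$.*

*Proof of Theorem 1(i).* It suffices to prove each defining inequality for $(W_1,W_2,F)/k$ with error $O(1/\sqrt k)$.

Since the delays are finite, $\mathbb E[B_1(T)+B_2(T)]$ is bounded along a subsequence. Each delivered packet makes $k-1$ moves, and a frame moves at most one packet of each flow. Thus $W_j\ge k-1$ and $F\ge\gamma_j(k-1)$. Without coding, we likewise have $F\ge S(k-1)$.

Along a regular sequence, $M=(S(k-1)+o(1))T$. Marking entire stays in Lemma 2 gives $Y=(\gamma_1\gamma_2(w_1+w_2)+O(\Delta))T$. Lemmas 3 and 4 now give (2), (3) and $e\ge S-X$ for $(w_1,w_2,\phi)/k$, with error $O(\Delta/k)$. Each of these has the form

$$c_1w_1+c_2w_2+c_3\phi\ge c_4k-O(\Delta),\qquad c_1,c_2>0,\quad c_3\ge0.$$

Move the error terms containing $w_1,w_2$ to the left and divide by $1+O(1/\sqrt k)$. This replaces $O(\Delta)$ by $O(\sqrt k)$.

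It remains to pass to expectations. Consider the lower limit of the corresponding combination of time averages, and suppose it is finite and attained along $T_n$. Then $\sum_{t<T_n}(B_1(t)+B_2(t))/T_n$ is bounded. Hence some $T\in[T_n-T_n^{2/3},T_n]$ has $B_1(T)+B_2(T)=o(\sqrt T)$. These horizons attain the same lower limit and contain a regular subsequence. So the lower limit is almost surely at least $c_4k-O(\sqrt k)$, and Fatou's lemma completes the proof. ∎

*Remark.* Part (i) remains valid when receptions are lost independently of the payloads, since a loss only sets some $s_i(t)$ to zero. Under carrier sensing it also covers unsynchronized frames. Rounding all start times up to integers preserves causality and the absence of overlaps, and changes each delay by at most one slot. In particular, part (i) applies to DCF with any back-off and retransmission rule, provided that frames overlapping within sensing range are lost and no packet is discarded.

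### 4.5 Optimal Schedules

#### 4.5.1 Forward and backward waves

For $a\in[0,C]$, define

$$\Lambda_a=\{(r+1)n:\ n\in\mathbb Z,\ \lfloor(n+1)a/C\rfloor>\lfloor na/C\rfloor\}.$$

Any $\ell$ consecutive integers contain between $a\ell-2$ and $a\ell+2$ elements of $\Lambda_a$. A *forward wave* of intensity $a$ schedules $N_i$ in slot $t$ when $t-i\in\Lambda_a$. A *backward wave* of intensity $b$ schedules it when $t+i\in\Lambda_b$. At intensity $C$, these are the two ordered round-robin schedules.

Let $P=\lceil\sqrt k\rceil$. Take 1-Lipschitz functions $f,g$ on $\{0,\dots,k+1\}$ with $f\le g\le f+P$. The *switching times* of $N_i$ are $f(i)+nP$ and $g(i)+nP$, for $n\in\mathbb Z$. The node follows

* a forward wave in the bands $f(i)+nP\le t<g(i)+nP$;
* a backward wave in the bands $g(i)+nP\le t<f(i)+(n+1)P$.

As a guard, it is silent in slots within distance $r$ of any of its switching times. Without coding, forward bands are assigned to flow 1 and backward bands to flow 2.

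Two scheduled nodes within $r$ hops would lie in the same band, because of the guard and the Lipschitz condition. Their indices would then be congruent modulo $r+1$, which is impossible. Hence the schedule respects carrier sensing.

We divide the chain into at most three *segments*, separated by *junctions* of $P$ hops. A segment has parameters $\sigma\in[-1,1]$, $\alpha\in[0,1]$ and $a,b\in[0,C]$. In it, $f$ has slope $\sigma$, $g=f+\alpha P$, and the two waves have intensities $a$ and $b$. In a junction, $f$ is constant, $g$ is interpolated linearly, and both intensities are $C$.

#### 4.5.2 Service of a segment

A *walk* of flow 1 takes two kinds of steps:

* a *stay* $(i,t)\to(i,t+1)$, with $i\ge1$, which costs $s_i(t)$;
* an *advance* $(i,t)\to(i+1,t+1)$, which costs nothing.

Unrolling (5) gives

$$D_{k-1}(t)=\min\{A_1(s)+\text{cost of the walk}\}.\tag{6}$$

The minimum is over walks that end at $(k-1,t)$ and start either at a point $(0,s)$ or at time $s=0$. Walks of flow 2 are defined by reflecting the chain.

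For $\theta_1,\theta_2\in[0,1]$, with $\theta_1=\theta_2=0$ in the non-coding scheme, define

$$\begin{aligned}\mu_1&=\alpha a+\theta_1(1-\alpha)b,&\nu_1&=\max\{a(1-\sigma),\ \theta_1(1-b(1+\sigma))\},\\ \mu_2&=(1-\alpha)b+\theta_2\alpha a,&\nu_2&=\max\{b(1+\sigma),\ \theta_2(1-a(1-\sigma))\}.\end{aligned}\tag{7}$$

When $\mu_1,\mu_2>0$, also define

$$\hat d_1=\sigma+\nu_1/\mu_1,\qquad \hat d_2=-\sigma+\nu_2/\mu_2.\tag{8}$$

**Lemma 5.** *Within a segment, a walk of flow $j$ with $\tau$ steps, of which $h$ are advances, costs at least*

$$\mu_j(\tau-\hat d_jh)-O(P+\tau/P).$$

*The constant depends only on $r$.*

**Lemma 6.** *Every point of $\mathcal R$ is coordinatewise at least a convex combination of at most three points $(d_1,d_2,e)\in\mathcal R$, each of which has $\gamma_jd_j\le1$ and admits parameters with $\mu_j\ge\gamma_j$ and $\hat d_j=d_j$ for $j=1,2$. With coding, these parameters satisfy $e=\alpha a+(1-\alpha)b$. Without coding, $e=S$ and $\gamma_1/C\le\alpha\le1-\gamma_2/C$.*

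Appendices D and E contain the proofs.

#### 4.5.3 End-to-end delay

*Proof of Theorem 1(ii).* We may assume that the target point is the convex combination given by Lemma 6. Give each point of the combination a segment whose length is its weight times $k$, up to $O(P)$.

Costs are non-negative and $\mu_j\ge\gamma_j$, so Lemma 5 also holds with the leading factor $\mu_j$ replaced by $\gamma_j$.

In a junction, a walk makes $O(P)$ advances, and we claim that it costs at least $\gamma_j\tau-O(P+\tau/P)$. With coding, the bounds (11) in Appendix D show that, before guards are imposed, $\tau'$ steps with $h'$ advances in either kind of band cost at least $C\tau'-h'-2$. Summing over bands and removing guard slots as in that appendix proves the claim. Without coding, the first $\gamma_1P/C$ slots of each period are forward throughout the junction, and the last $\gamma_2P/C$ are backward. The claim then follows from Lemma 5 with $\sigma=0$, counting only those slots.

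Adding the bounds for all segments and junctions, every walk of flow $j$ with $\tau$ steps costs at least

$$\gamma_j(\tau-d_jk)-K_0(P+\tau/P),\tag{9}$$

where $K_0$ depends only on $r$.

To absorb the randomness of arrivals, we apply this construction to the rates $\gamma_j'=\gamma_j+(K_0+1)/\sqrt k$. The target point is bounded, and the coefficients of the defining inequalities are smooth in the rates. Raising each coordinate by $O(1/\sqrt k)$ therefore puts the point in the region for $\gamma_1',\gamma_2'$. Now (6) and (9) give

$$B_j(t)\le\gamma_jd_jk+O(\sqrt k)+\max_{0\le s\le t}\Big[A_j(t)-A_j(s)-\big(\gamma_j+k^{-1/2}\big)(t-s)\Big].$$

By Kingman's bound, the maximum has mean at most $\gamma_j\sqrt k/2$. Hence $W_j\le d_jk+O(\sqrt k)$.

With coding, a node in a segment is scheduled at rate at most $\alpha a+(1-\alpha)b+O(1/P)$, and the junctions contain $O(P)$ nodes. Thus $F\le ek+O(\sqrt k)$. Without coding, each packet is sent $k-1$ times, so $F\le Sk$. ∎

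## 5 Performance Evaluation

All values in this section follow from Theorem 1 in the limit $k\to\infty$.

### 5.1 The Effect of Packet Generation Rate

Let $\gamma_1=\gamma_2=\gamma$. The least value of $(W_1+W_2)/(2k)$ with coding tends to

$$d^{c}(\gamma)=\begin{cases}\dfrac1{1-(r-1)\gamma},&0<\gamma\le\dfrac1{2r},\\[3mm]\dfrac{2\gamma-C}{2\gamma^2},&\dfrac1{2r}\le\gamma<C.\end{cases}\tag{10}$$

The two branches are the bounds (2) and (3). The second minus the first has the sign of $(2r\gamma-1)(C-\gamma)$, which locates the change at $\gamma=1/(2r)$. Below this rate, the delay is caused by packets blocking each other when they meet. Above it, packets must be kept in the chain longer so that enough meetings occur.

Without coding, the corresponding value is $d^n(\gamma)=1/(1-(r+1)\gamma)$ for $\gamma<C/2$.

### 5.2 Throughput–Delay Trade-off

For a per-hop delay budget $d>1$, the delay-constrained capacity per flow is the supremum of the rates $\gamma$ whose optimal delay is at most $d$. For $d\le2r/(r+1)$, it equals $(1-1/d)/(r-1)$ with coding and $(1-1/d)/(r+1)$ without. The coding gain under a tight budget is therefore $(r+1)/(r-1)$. Table 3 gives all budgets for $r=2$.

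**Table 3. Delay-constrained capacity per flow with two-hop sensing.**

| Budget per hop | Coding | Non-coding | Gain |
|---|---|---|---|
| $1<d\le4/3$ | $1-1/d$ | $(1-1/d)/3$ | $3$ |
| $4/3\le d\le3/2$ | $1/(3+\sqrt{9-6d})$ | $(1-1/d)/3$ | between $9/4$ and $3$ |
| $3/2\le d\le2$ | $1/3$ | $(1-1/d)/3$ | $d/(d-1)$ |
| $d\ge2$ | $1/3$ | $1/6$ | $2$ |

With two-hop sensing, the gain is at least two at every budget. Thus, the fading observed in [1] is not forced by carrier sensing or by chain length when links are error-free and the schedule is well chosen. In contrast, (2) and (3) show that for fixed $d$ the gain tends to one as the sensing range $r$ grows.

### 5.3 Coding Opportunities

The smallest possible number of frames per node and slot is $\max(\gamma_1,\gamma_2)$. By (4) and Appendix E, it is attainable exactly when (1) holds and $d_1+d_2\ge1/\max(\gamma_1,\gamma_2)$. The limiting per-hop delay needed to obtain all the savings of coding is therefore set by the heavier flow, however light the other flow is.

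## 6 Conclusion and Future Work

We determined the optimal trade-off among throughput, mean delay and number of transmissions for two opposite flows on a long chain with error-free links. Opportunistic XOR coding is sufficient, provided that the schedule alternates forward and backward waves in suitably inclined bands. With coding, two-hop sensing loses nothing to first order compared with arbitrary access to the collision channel.

Our schedules require synchronized nodes, and for DCF itself we obtain only lower bounds. We have not determined the non-coding region on the collision channel, where exposed terminals may transmit together, so the gain of three is relative to forwarding under carrier sensing. Other open questions are the exact region with lossy links, the true order of the error term, and flows whose routes overlap only in part.

## Appendix A: Proof of Lemma 2

Put $\varepsilon=1/\sqrt k$. For $t\ge1$, let

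$$\xi_j(t)=\sup_{n\ge0}\big(|A_j(t+n-1)-A_j(t-1)-\gamma_jn|-\varepsilon n\big).$$

Kingman's bound, applied to each sign, gives $\mathbb E\,\xi_j(t)\le\gamma_j/\varepsilon$.

Suppose that a packet of flow 1 enters in slot $t$ and has $n$ marked slots. The number of packets of flow 2 entering in those slots differs from $\gamma_2n$ by at most $\varepsilon n+\xi_2(t)$, however $n$ was chosen. The arrival processes are independent. By the ergodic theorem, the sum of $\xi_2(t)$ over the packets of flow 1 entering before $T$ is almost surely $O(T/\varepsilon)$ for large $T$.

Sum over the packets of flow 1, and do the same for flow 2. Only pairs entering in the same slot can be counted twice, and there are $O(T)$ of these. Since $v_j\le w_j$, the total error is $O(\Delta T)$. ∎

## Appendix B: Proof of Lemma 3

We charge $m$ waiting slots for each pair. To avoid effects at the ends of the chain, we first choose two cut points.

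By averaging, there is an integer $i_1\in[3,\sqrt k]$ such that packets of flow 2 spend mean time $O(w_2/\sqrt k)$ at positions $i_1-1,\dots,i_1+r-2$. Likewise, there is $i_2\in[k-\sqrt k,k-2]$ such that packets of flow 1 spend mean time $O(w_1/\sqrt k)$ at positions $i_2-r+2,\dots,i_2+1$.

Define the *clamped position* as $\tilde x=\max(x,i_1)$ for flow 1 and $\tilde y=\min(y,i_2)$ for flow 2. Put $\tilde\delta=\tilde x-\tilde y$. Mark the slots of a packet of flow 1 in which $x\le i_2-r+1$, and those of a packet of flow 2 in which $y\ge i_1+r-1$. Let $v_1,v_2$ be the mean marked times.

Consider a pair counted by Lemma 2 in which at least one packet is delivered by $T$. This excludes at most $B_1(T)B_2(T)=o(T)$ pairs. When the later packet enters, $\tilde\delta\le1-r$. When either packet is delivered, $\tilde\delta\ge2>m-r$.

In one slot, $\tilde\delta$ increases by at most two. It increases by two only if both clamped positions change, and in that case both equal the true positions. By (P2), this cannot happen when $-r\le\tilde\delta\le m-r$. Hence $\tilde\delta$ visits each of the $m$ values $1-r,\dots,m-r$ and leaves it by a unit step. For each of these $m$ steps, charge the slot to the packet whose clamped position does not change.

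A packet is charged at most once per slot. Indeed, two charges would come from two moving packets of the other flow at distance at most $m-1\le r$, contrary to (P1).

A charged packet of flow 2 has $\tilde y=\tilde x-\tilde\delta\ge i_1-1$. The mean time it spends at positions $y\ge i_1-1$ is $v_2+O(\Delta)$. If it is delivered, its clamped position changes in at least $i_2-i_1\ge k-2\sqrt k$ of these slots, and those slots are not charged. Its mean number of charges is therefore at most $v_2-k+O(\Delta)$. Flow 1 is symmetric, so Lemma 2 gives

$$\gamma_1(v_1-k)+\gamma_2(v_2-k)\ge m\gamma_1\gamma_2(v_1+v_2)-O(\Delta).$$

The net coefficients $\gamma_1(1-m\gamma_2)$ and $\gamma_2(1-m\gamma_1)$ of $v_1$ and $v_2$ are positive. We may therefore replace each $v_j$ by $w_j\ge v_j$. ∎

## Appendix C: Proof of Lemma 4

Write $Y=Y_c+Y_u$, where $Y_c$ pairs are coded before $T$ and the other $Y_u$ are *uncoded*. Call a node *active* in a slot if a packet moves out of it. The number of active node-slots is $M-Y_c\ge M-Y$, which proves the first claim. Under carrier sensing, at most $\lceil Ck\rceil$ nodes are active per slot, which proves the second. It remains to treat the collision channel.

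For $3\le c\le k-2$ and $t<T$, the *cell* $(c,t)$ consists of positions $c-1,c,c+1$ in slot $t$. Suppose that positions $y<x$ are active and $x-y\le2$. Then no packet of flow 1 can leave $y$, and no packet of flow 2 can leave $x$. It follows that a cell contains at most two active nodes. If it contains two, they move exactly one pair, whose gap is $1$ or $2$. Call such a cell *double*, and call a cell with no active node *empty*.

Every position, apart from a bounded number at the ends, lies in three cells. Hence

$$3(M-Y_c)\le kT+\#\text{double}-\#\text{empty}+O(T).$$

It is enough to show that $\#\text{double}\le\#\text{empty}+3Y_u+k$.

Give each uncoded pair three tokens, numbered $0,1,2$. Token $j$ belongs to the slot in which the gap passes from at most $j$ to more than $j$. We pay for each double cell $(c,t)$ with $t<T-1$ by a token or an empty cell. Let $(p,q)$ be its pair, with $p$ in flow 1.

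*Case 1: $(p,q)$ is uncoded.* If its gap is $1$, it creates at most two double cells in this slot, and we pay with its tokens $1$ and $2$. If its gap is $2$, it creates one, and we pay with token $2$.

Otherwise $(p,q)$ is coded. Its gap jumped from $0$ to $2$, so neither packet has moved since. They shared a frame at position $c$, and in slot $t$ they leave $c+1$ and $c-1$, respectively.

*Case 2: $(p,q)$ is coded and $(c,t+1)$ is empty.* We pay with that empty cell.

*Case 3: $(p,q)$ is coded and $(c,t+1)$ is not empty.* By symmetry, suppose that a packet $p'$ of flow 1 leaves one of $c-1,c,c+1$ in slot $t+1$. Then $p'\ne p$, since $p$ is already at $c+2$.

In slot $t$, positions $c-1$ and $c+1$ transmit, so no packet of flow 1 leaves $c-2$, $c-1$ or $c$. The cell contains no source. Hence $p'$ was already at its position in slot $t$ and did not move. In that slot, the gap of $(p',q)$ goes from some $j\in\{0,1,2\}$ to $j+1$.

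The pair $(p',q)$ is uncoded. It does not share a frame in slot $t$, and afterwards its gap is positive. Had it shared one earlier, we would have $j=2$, and that frame would be the one that moved $q$ out of $c$. But that frame carried $p$. We pay with token $j$ of $(p',q)$.

No empty cell is used twice. A token determines its slot. If both packets of its pair move in that slot, only Case 1 can use it, and does so at most once. If only one moves, only Case 3 can use it, and the moving packet determines the cell: its center is the position from which that packet made its previous move. So no token is used twice. The last slot has at most $k$ cells, which completes the proof. ∎

## Appendix D: Proof of Lemma 5

We treat flow 1, and reflection gives flow 2.

Along a walk, $t-f(i)$ and $t-g(i)$ never decrease. They increase by one at a stay and by at most two at an advance. Assigning each step to the band in which it starts therefore cuts the walk into $O(1+\tau/P)$ pieces. At most $2r+1$ stays fall in the guard of any one switching curve. So the guards reduce the cost by $O(1+\tau/P)$, and we ignore them from now on.

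Consider a piece with $V$ stays and $h'$ advances. In a forward band, $t-i$ increases by one at each stay and is unchanged at each advance. The stays thus occur at $V$ consecutive values of $t-i$.

In a backward band, $t+i$ passes over $V+2h'$ consecutive integers. A stay accounts for one of them. An advance accounts for two, of which at most one belongs to $\Lambda_b$. The cost of the piece is therefore at least

$$aV-2\quad\text{(forward)},\qquad b(V+2h')-h'-2\quad\text{(backward)}.\tag{11}$$

Costs are non-negative, so the backward bound may be multiplied by $\theta_1$. Without coding, $\theta_1=0$, and we use only that backward pieces have non-negative cost.

Let $U=V+(1-\sigma)h'$ be the increase of $t-\sigma i$ over the piece. The two bounds become

$$aU-a(1-\sigma)h'-2,\qquad \theta_1bU-\theta_1\big(1-b(1+\sigma)\big)h'-2.$$

The values of $U$ sum to $\tau-\sigma h$. In the coordinate $t-\sigma i$, forward and backward bands alternate with widths $\alpha P$ and $(1-\alpha)P$. Hence the forward pieces contribute $\alpha(\tau-\sigma h)+O(P+\tau/P)$ to this sum. Adding over all pieces gives a cost of at least

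$$\mu_1(\tau-\sigma h)-\nu_1h-O(P+\tau/P),$$

which is the claimed bound. ∎

## Appendix E: Proof of Lemma 6

*Non-coding scheme.* The minimal points of $\mathcal R^n$ have $e=S$ and form the line segment on which (2) is an equality. At its end with $d_1=1$, take $\sigma=1$, $a=b=C$ and $\alpha=\gamma_1/C$. Then

$$\mu_1=\gamma_1,\qquad \mu_2=C-\gamma_1>\gamma_2,\qquad \hat d_1=1,\qquad \hat d_2=\frac{1+\alpha}{1-\alpha}.$$

This value of $\hat d_2$ gives equality in (2). The other end is symmetric, with $\alpha=1-\gamma_2/C$.

*Coding scheme.* Let $\gamma_{\min}$ and $\gamma_{\max}$ be the smaller and larger rate. Let $\Pi$ be the polygon defined by (1)–(3) and $X\le\gamma_{\min}$. The last condition is equivalent to $d_1+d_2\le1/\gamma_{\max}$, so $\gamma_jd_j\le1$ on $\Pi$.

Every point that satisfies (1) and $X=\gamma_{\min}$ satisfies (2) and (3) strictly. Indeed, $S-X=\gamma_{\max}<C$, and the left side of (2) is at least $\gamma_{\min}(1/\gamma_{\max}-2)>(r-1)\gamma_{\min}$. This has two consequences:

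* Every point of $\mathcal R^c$ dominates a triple $(d_1,d_2,S-X)$ with $(d_1,d_2)\in\Pi$.
* Every vertex of $\Pi$ has $d_1=1$, or $d_2=1$, or equality in both (2) and (3).

Each point of $\Pi$ is a convex combination of at most three vertices, and $S-X$ is affine. It remains to find parameters for the vertices.

*A vertex with $d_1=1$.* Take

$$\sigma=1,\quad \alpha=\frac{\gamma_1}C,\quad a=C,\quad b=\frac{\gamma_2-X}{1-\alpha},\quad \theta_1=0,\quad \theta_2=\frac X{\gamma_1}=\gamma_2(1+d_2).$$

The condition $X\le\gamma_{\min}$ gives $b\ge0$ and $\theta_2\le1$. Inequality (3) is equivalent to $b\le C$, and (2) is equivalent to $2b\le\theta_2$. Thus $\mu_j=\gamma_j$, $\nu_1=0$ and $\nu_2=\theta_2$, so that $\hat d_j=d_j$. Also $\alpha a+(1-\alpha)b=S-X$. The case $d_2=1$ is symmetric.

*A vertex with equality in (2) and (3).* Put $\rho_j=\gamma_j/C<1$, $u_j=\rho_j(d_j-1)\ge0$ and $z=X/C$. The two equalities and the definition of $X$ read

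$$u_1+u_2=(r-1)z,\qquad z=\rho_1+\rho_2-1,\qquad (r+1)z=2\rho_1\rho_2+\rho_2u_1+\rho_1u_2.$$

Together they give

$$u_1(1-\rho_2)+u_2(1-\rho_1)=2(\rho_1\rho_2-z)=2(1-\rho_1)(1-\rho_2).$$

Hence there is $\sigma\in[-1,1]$ with $u_1=(1-\sigma)(1-\rho_1)$ and $u_2=(1+\sigma)(1-\rho_2)$. It satisfies

$$(1-\rho_1)(r-\sigma)+(1-\rho_2)(r+\sigma)=u_1+u_2+(r-1)(1-z)=r-1.$$

We can therefore define $\alpha\in[0,1]$ by

$$\alpha=\frac{(1-\rho_2)(r+\sigma)}{r-1},\qquad 1-\alpha=\frac{(1-\rho_1)(r-\sigma)}{r-1}.$$

Take $a=b=C$, $\theta_1=(1-\sigma)/(r-\sigma)$ and $\theta_2=(1+\sigma)/(r+\sigma)$. By (7),

$$\mu_1=C\big(1-(1-\alpha)(1-\theta_1)\big)=\gamma_1,\qquad \nu_1=C(1-\sigma).$$

So $\hat d_1=\sigma+(1-\sigma)/\rho_1=1+u_1/\rho_1=d_1$. In the same way, $\mu_2=\gamma_2$ and $\hat d_2=d_2$. Finally, $\alpha a+(1-\alpha)b=C=S-X$. ∎
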